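# Testing uniformity on high-dimensional spheres: Exact conditions for consistency and blindness of the Bingham test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting, Paindaveine and Verdebout (*Ann. Inst. Henri Poincaré Probab. Stat.* **58** (2022) 567–602) described the power of the high-dimensional Bingham test against rotationally symmetric alternatives that satisfy moment conditions. We obtain a necessary and sufficient condition for consistency that assumes nothing about the alternative or about the rate at which the dimension $p$ grows with the sample size $n$. For $p=O(n)$, it involves only two moments of the inner product of two observations. For $p=o(n)$, we show that the test is asymptotically unbiased against all alternatives at the usual levels, and we characterize the alternatives it cannot detect. Under rotational symmetry, and in any dimension, we remove the moment conditions, replace each part of the earlier theorem with an equivalence, and list the possible limit laws. Asymptotic unbiasedness fails when $p/n$ is large.

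*MSC2020 subject classifications:* Primary 62H11, 62F05; secondary 62E20

*Keywords:* Asymptotic unbiasedness; Directional statistics; High-dimensional statistics; Tests of uniformity; U-statistics

# 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $P_n$ on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$. The null hypothesis is that $P_n$ is uniform. Throughout, $p=p_n\to\infty$, and the dependence of the observations on $n$ is left implicit. The Bingham [1] test rejects at asymptotic level $\alpha$ when

$$Q_n:=\frac pn\sum_{i<j}\Big\{(X_i'X_j)^2-\frac1p\Big\}\tag{1}$$

exceeds a critical value converging to $z_\alpha:=\Phi^{-1}(1-\alpha)$. Here $\Phi$ is the standard normal distribution function, with density $\varphi$. By Theorem 2.5 of [15], $Q_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ under uniformity, however $p$ diverges. We write $\beta_n$ for the power at level $\alpha$. The test is called *consistent* if $Q_n\to\infty$ in probability, that is, if $\beta_n\to1$ at every level.

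The closest earlier result is Theorem 3.2 of Cutting, Paindaveine and Verdebout [2]. Let $P_n$ be rotationally symmetric about $\theta_n$, and put $e_{n\ell}:=\mathrm E[(X_1'\theta_n)^\ell]$ and $g_{n2}:=e_{n2}-1/p$. Assume that

$$\text{(a) } e_{n4}=o(1/p)\qquad\text{and}\qquad\text{(b) } e_{n8}=o(n^{2/3}/p^2).\tag{2}$$

That theorem states that $Q_n\xrightarrow{\mathcal D}\mathcal N(\xi^2/2,1)$ if $\sqrt{np}\,g_{n2}\to\xi\in\mathbb R$, and that the test is consistent if $\sqrt{np}\,|g_{n2}|\to\infty$. For the last claim, (2) may be replaced with $e_{n4}=o(ng_{n2}^2)$.

The other non-null results we know of concern particular models. Signs of elliptical vectors are treated in [19], and Sobolev tests under Fisher–von Mises–Langevin alternatives in [4]. Jiang and Pham [8] showed that the Bingham test does no better than random guessing for certain normalized heavy-tailed vectors when $p$ is proportional to $n$. In [9], they gave further examples of inconsistency, built from spherical designs. These results do not say which alternatives the test detects in general.

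In the present work, we answer this question. We first characterize consistency for arbitrary alternatives in arbitrary dimension, and make the criterion explicit for $p=O(n)$ (Section 2). For $p=o(n)$, still with no assumption on $P_n$, we identify the attainable limit laws, prove asymptotic unbiasedness and characterize blindness (Section 3). We then return to rotational symmetry and obtain, for every $p$, a version of the theorem of [2] whose conditions are necessary and sufficient (Section 4). The criteria are gathered in a wrap up (Section 5). All proofs are in the Appendix.

# 2. Consistency under arbitrary alternatives

Let $K_n(x,y):=p(x'y)^2$. For a bounded, symmetric, measurable kernel $h$, put

$$Q_n(h):=\frac1n\sum_{i<j}\{h(X_i,X_j)-1\},\qquad \bar h:=\mathrm E[h(X_1,X_2)],\qquad h_1(x):=\mathrm E[h(x,X_1)],$$

so that $Q_n=Q_n(K_n)$. The usual formulas for U-statistics give

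$$\mathrm E[Q_n(h)]=\frac{n-1}2(\bar h-1),\qquad \mathrm{Var}[Q_n(h)]=\frac{n-1}{2n}\mathrm{Var}[h(X_1,X_2)]+\frac{(n-1)(n-2)}n\mathrm{Var}[h_1(X_1)].\tag{3}$$

This variance is at most

$$N_n^2(h):=1+\tfrac12\mathrm E[h^2(X_1,X_2)]+n\mathrm{Var}[h_1(X_1)].$$

Our main result is the following (see Appendix A for the proofs of this section).

**Theorem 2.1.** *Let $(P_n)$ be any sequence of distributions, and let $p\to\infty$ at any rate. The Bingham test is consistent if and only if*

$$\rho_n:=\sup_{0\le h\le K_n}\frac{(n-1)(\bar h-1)}{2N_n(h)}\to\infty,\tag{4}$$

*where the supremum is over symmetric kernels. The equivalence remains true if the supremum is restricted to the truncations*

$$h(x,y)=\min\{K_n(x,y),\,(a(x)+a(y))_+\},$$

*with $a$ a bounded measurable function on the sphere.*

Condition (4) involves only the law of two observations. Its sufficiency is Chebyshev's inequality. The content of the theorem is the converse: whenever the test is consistent, the first two moments of a truncated statistic prove it. For random walks, divergence in probability was characterized through truncated moments by Kesten and Maller [10]. Truncations adapted to the arguments of a kernel appear in the strong law for U-statistics of [11].

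To make the criterion explicit, let $\Sigma_n:=\mathrm E[X_1X_1']$ and define, with $\|\cdot\|$ the Frobenius norm,

$$\xi_n:=\sqrt{np}\,\|\Sigma_n-I_p/p\|,\qquad m_n:=p^2\,\mathrm E[(X_1'X_2)^4].$$

Under uniformity, $\xi_n=0$ and $m_n\to3$. Under rotational symmetry, $\xi_n^2=np^2g_{n2}^2/(p-1)$.

**Proposition 2.1.** *If $\xi_n^2=O(\sqrt{m_n})$ and $\sqrt{m_n}/(1+p/n)\to\infty$, then*

$$\frac{Q_n-\xi_n^2/2}{\sqrt{m_n/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

In this case $\beta_n=\Phi(\xi_n^2/\sqrt{2m_n})+o(1)$ at every level. For $p=O(n)$, the random guessing found in [8] therefore occurs as soon as $m_n\to\infty$ and $\xi_n^2=o(\sqrt{m_n})$.

**Theorem 2.2.** *Let $(P_n)$ be any sequence of distributions.*

*(i) If $\xi_n^2/\sqrt{m_n}\to\infty$, then the Bingham test is consistent. If $p=O(n)$, this condition is also necessary.*

*(ii) Let $\xi_n^*:=\max(p^{1/4},\sqrt{p/n})$. If $\xi_n/\xi_n^*\to\infty$, then the test is consistent. For any $(p_n)$ and any $c>0$, there are alternatives with $\xi_n\ge c\,\xi_n^*$ for all large $n$ under which it is not.*

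Part (ii) gives the detection threshold over all distributions. In terms of $\|\Sigma_n-I_p/p\|$, it is $\max(n^{-1/2}p^{-1/4},n^{-1})$, compared with $(np)^{-1/2}$ in the class considered in [2].

# 3. Non-null results under arbitrary alternatives when $p=o(n)$

Equip the traceless symmetric $p\times p$ matrices with the inner product $\langle M,M'\rangle=\mathrm{tr}[MM']$. Let $\Gamma_n$ be the symmetric operator on this space defined by $\langle M,\Gamma_nM\rangle=p\,\mathrm{Var}[X_1'MX_1]$. Denote its eigenvalues by $\lambda_{n1}\ge\lambda_{n2}\ge\cdots$, with orthonormal eigenvectors $M_{nk}$. Put

$$\delta_n:=\sqrt{np}\,(\Sigma_n-I_p/p),\qquad b_{nk}:=\langle\delta_n,M_{nk}\rangle.$$

Below, $Z_0,Z_1,\dots$ are independent standard normal variables. The results of this section are proved in Appendix B.

**Theorem 3.1.** *Let $p=o(n)$. Assume that $\xi_n\to\xi$, $m_n\to m$, $\lambda_{nk}\to\lambda_k$ and $b_{nk}\to b_k$ for every $k$, all limits being finite. Then*

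$$Q_n\xrightarrow{\mathcal D}\mu+\sigma Z_0+\frac12\sum_{k\ge1}\big\{(b_k+\sqrt{\lambda_k}Z_k)^2-\lambda_k\big\},\tag{5}$$

*where $\mu=\frac12(\xi^2-\sum_kb_k^2)$ and $\sigma^2=\frac12(m-1-\sum_k\lambda_k^2)$. These parameters satisfy*

$$\mu\ge0,\qquad\sigma\ge1,\qquad0\le\lambda_k\le1,\qquad\sum_k(b_k^2+\lambda_k^2)<\infty.\tag{6}$$

*For any given $p=o(n)$, the weak limits of $Q_n$ over all sequences $(P_n)$ are exactly the laws (5) with parameters satisfying (6).*

Limits of the general shape (5) are well known for Gaussian quadratic forms [14], and they arise for U-statistics under moment conditions [6,17]. What is specific to the Bingham test is that no condition on $P_n$ is needed and that the parameters range exactly over (6). The constraints $\sigma\ge1$ and $\lambda_k\le1$ lead to the next result.

**Theorem 3.2.** *Let $p=o(n)$ and $0<\alpha\le1-\Phi(1)\approx0.159$. For any sequence $(P_n)$,*

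*(i) $\liminf_n\beta_n\ge\alpha$;*

*(ii) $\beta_n\to\alpha$ if and only if $\xi_n\to0$ and $m_n\to3$;*

*(iii) $\beta_n\to1$ if and only if $\xi_n^2/\sqrt{m_n}\to\infty$.*

Although the test is built on the sample covariance matrix, it thus has non-trivial power when $\Sigma_n=I_p/p$ and $m_n\to m\ne3$.

# 4. Non-null results under general rotationally symmetric alternatives

In this section, $P_n$ is invariant under the orthogonal transformations fixing some $\theta_n\in\mathcal S^{p-1}$. The law of $u_i:=X_i'\theta_n$ and the growth of $p$ are unrestricted. Put

$$T_n:=\sqrt{\frac pn}\sum_i\Big(u_i^2-\frac1p\Big),\qquad A_n:=\frac pn\sum_{i<j}\Big(u_i^2-\frac1p\Big)\Big(u_j^2-\frac1p\Big).$$

The following decomposition reduces the problem to the scalars $u_i$ (see Appendix C for the proofs of this section).

**Proposition 4.1.** *For $n,p\ge2$, we have $Q_n=\frac p{p-1}(Q_n^\circ+A_n)+\Delta_n$. Here $Q_n^\circ$ is independent of $(u_1,\dots,u_n)$ and has the null distribution of (1) in dimension $p-1$, and*

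$$\mathrm E[\Delta_n^2\mid u_1,\dots,u_n]\le32\Big(\frac{1+|A_n|}n+\frac1p\Big).$$

*Consequently, $\beta_n=\mathrm E[\Phi(A_n-z_\alpha)]+o(1)$, uniformly over rotationally symmetric distributions.*

**Theorem 4.1.** *Let $\tilde g_n:=\mathrm E[\min(u_1^2,\sqrt{n/p})]-1/p$.*

*(i) The test is consistent if and only if $\sqrt{np}\,|\tilde g_n|\to\infty$. This is also equivalent to $\beta_n\to1$ at any single level.*

*(ii) The sequence $(Q_n)$ is tight if and only if $(T_n)$ is.*

For $p\le n$ we have $\tilde g_n=g_{n2}$, so the consistency condition of [2] is then necessary and sufficient without any moment assumption.

The theorem also shows that the restriction $p=O(n)$ in Theorem 2.2(i) is sharp. If $\gamma:=p/n\to\infty$, take $u_1^2=1$ with probability $\gamma^{-1/4}/n$, and $u_1^2=\gamma^{1/4}/\sqrt{np}$ otherwise. The test is then consistent, although $\xi_n^2=O(\gamma^{1/2})$ and $\sqrt{m_n}\ge\gamma^{3/4}$.

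By Theorem 4.1(ii), the next result lists every possible limit law of $Q_n$.

**Theorem 4.2.** *Assume that $p/n\to c\in[0,\infty]$ and $T_n\xrightarrow{\mathcal D}L$. Let $Z_0$ be standard normal and independent of the other variables below.*

*(i) If $c=0$, then $L\sim\mathcal N(b,\lambda)$ with $b\in\mathbb R$ and $\lambda\in[0,1]$, and $Q_n\xrightarrow{\mathcal D}Z_0+\frac12(L^2-\lambda)$.*

*(ii) If $c>0$, then $L$ can be represented as $b+\sum_j\omega_j$, where $b\ge-1/\sqrt c$ and the $\omega_j$ are the points of a Poisson process on $(0,\infty)$. Its intensity $\nu$ vanishes above $\sqrt c$ and satisfies $\int\min(x,1)\,\nu(dx)<\infty$. Moreover,*

$$Q_n\xrightarrow{\mathcal D}Z_0+\frac12\Big(L^2-\sum_j\omega_j^2\Big).$$

*In both cases, each of these laws is the limit of $Q_n$ under some rotationally symmetric alternatives.*

**Corollary 4.1.** *For $\mu\in\mathbb R$, we have $Q_n\xrightarrow{\mathcal D}\mathcal N(\mu,1)$ if and only if $T_n^2\to2\mu$ in probability.*

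Since $\mathrm E[T_n]=\sqrt{np}\,g_{n2}$ and $\mathrm{Var}[T_n]\le pe_{n4}$, the normal limits of [2] follow from condition (a) in (2) alone. The non-normal limits have a practical consequence: Theorem 3.2(i) does not extend to $p=O(n)$.

**Corollary 4.2.** *If $p/n\to c$ with $(1-\alpha)/\varphi(z_\alpha)\le c\le\infty$, then there are rotationally symmetric alternatives under which $\lim_n\beta_n<\alpha$.*

At the 5% level, this lower bound on $c$ is about 9.2.

# 5. Wrap up

We have characterized the alternatives under which the high-dimensional Bingham test is consistent, with no restriction on their form or on the dimension. Table 1 collects the criteria. For alternatives without symmetry, our explicit description of limit laws and blindness is limited to $p=o(n)$. We do not claim that the range of levels in Theorem 3.2, or the constant in Corollary 4.2, is optimal.

**Table 1.** Necessary and sufficient conditions. Here "blind" means that $\beta_n\to\alpha$ at every level.

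| Alternatives | Dimension | Consistent | Blind |
|---|---|---|---|
| Arbitrary | Any | $\rho_n\to\infty$ | Not treated |
| Arbitrary | $p=O(n)$ | $\xi_n^2/\sqrt{m_n}\to\infty$ | Not treated |
| Arbitrary | $p=o(n)$ | $\xi_n^2/\sqrt{m_n}\to\infty$ | $\xi_n\to0$ and $m_n\to3$ |
| Rotationally symmetric | Any | $\sqrt{np}\,\lvert\tilde g_n\rvert\to\infty$ | $T_n\to0$ in probability |

# Appendix A: Proofs for Section 2

Suprema over the sphere are essential suprema with respect to $P_n$. For a symmetric kernel $R$, $\|R\|_{\rm op}$ is the norm of the associated integral operator on $L^2(P_n)$. We use Schur's bound $\|R\|_{\rm op}\le\sup_x\mathrm E|R(x,X_1)|$.

We need two lemmas. The first is a central limit theorem of the classical type in [3,5,7]. We include a short proof, which replaces one pair at a time as in the counting lemma for graph limits [12].

**Lemma A.1.** *Let $G_n=\sum_i\ell(X_i)+\sum_{i<j}R(X_i,X_j)$, where $\ell$ and $R$ depend on $n$, $R$ is symmetric, $\mathrm E[\ell(X_1)]=0$ and $\mathrm E[R(x,X_1)]=0$. Put $w(x):=\mathrm E[R^2(x,X_1)]$. If $\mathrm{Var}[G_n]\to v<\infty$ and*

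$$\varepsilon:=\max\{\sup|\ell|,\ \sup|R|,\ n\|R\|_{\rm op},\ n\sup w\}\to0,$$

*then $G_n\xrightarrow{\mathcal D}\mathcal N(0,v)$.*

**Proof of Lemma A.1.** Since $\mathrm{Var}[G_n]=n\mathrm E[\ell^2]+\binom n2\mathrm E[R^2]$, some constant $C$ bounds both $n\mathrm E[\ell^2]$ and $n^2\mathrm E[R^2]$. Let $\psi(x):=\mathrm E[e^{\mathrm iR(x,X_1)}]$, $\bar\psi:=\mathrm E[\psi(X_1)]$ and $F:=e^{\mathrm iR}-\bar\psi$. From $|\psi-1|\le w/2$ we get

$$\|\psi-\bar\psi\|_2\le\tfrac12\|w\|_2\le\tfrac12\sqrt{C\varepsilon/n^3}.$$

Write $F=\mathrm iR+(e^{\mathrm iR}-1-\mathrm iR)+(1-\bar\psi)$. Schur's bound for the middle term gives $\|F\|_{\rm op}\le2\varepsilon/n$.

In $\mathrm E[e^{\mathrm iG_n}]$, replace the factors $e^{\mathrm iR(X_i,X_j)}$ with $\bar\psi$, one at a time. After relabelling, each step changes the expectation by a term

$$\mathrm E\big[\chi\,F(X_1,X_2)\{1+a(X_1)\}\{1+b(X_2)\}\big].$$

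Here $|\chi|\le1$ and $\chi$ depends only on $X_3,\dots,X_n$. Each of $1+a(x)$ and $1+b(x)$ has the form $\exp\{\mathrm i\ell(x)+\mathrm i\sum_{j\in J}R(x,X_j)\}$ for some $J\subset\{3,\dots,n\}$. Hence $\mathrm E\|a\|_2^2$ and $\mathrm E\|b\|_2^2$ are at most $\mathrm E[\ell^2]+n\mathrm E[R^2]\le2C/n$. Integrating first over $X_1$ and $X_2$, and using $\mathrm E[F]=0$, we bound the modulus of the term by

$$\|\psi-\bar\psi\|_2\,\mathrm E[\|a\|_2+\|b\|_2]+\|F\|_{\rm op}\,\mathrm E[\|a\|_2\|b\|_2]\le\frac{C(\sqrt{2\varepsilon}+4\varepsilon)}{n^2}.$$

Summing over pairs gives $\mathrm E[e^{\mathrm iG_n}]=(\mathrm E[e^{\mathrm i\ell}])^n\,\bar\psi^{\,n(n-1)/2}+o(1)$. This tends to $e^{-v/2}$, because $\ell$ and $R$ are centred and uniformly small. The same argument applies to $sG_n$ for every real $s$. ∎

**Lemma A.2.** *For every $x>0$ there is $\delta>0$ with the following property. Let $n\ge1/\delta$ and let $P_n$ be arbitrary. Let $h$ satisfy $0\le h\le nt$ and $h_1\le t$ almost everywhere, where $0<t\le\delta s$ and $s^2:=\mathrm{Var}[Q_n(h)]$. Then*

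$$\mathrm P\big[Q_n(h)\le\mathrm E[Q_n(h)]-xs\big]\ge\tfrac12\Phi(-x).$$

**Proof of Lemma A.2.** It suffices to prove asymptotic normality along any sequence with $n\to\infty$ and $t/s\to0$. Put $h_2(x,y):=h(x,y)-h_1(x)-h_1(y)+\bar h$. The standardized version of $Q_n(h)$ is $G_n$ with

$$\ell=\frac{(n-1)(h_1-\bar h)}{ns},\qquad R=\frac{h_2}{ns}.$$

Both functions are uniformly $O(t/s)$. The operator $h_2$ is the compression of $h$ to centred functions, so $\|h_2\|_{\rm op}\le\|h\|_{\rm op}\le t$. Finally, $\mathrm E[h_2^2(x,X_1)]\le2nt^2+8t^2$. Thus Lemma A.1 applies. ∎

**Proof of Theorem 2.1.** If $\rho_n\to\infty$, choose kernels $h\le K_n$ with $\mathrm E[Q_n(h)]/N_n(h)\to\infty$. Since $Q_n\ge Q_n(h)$ and $N_n(h)\ge1$, Chebyshev's inequality gives consistency.

Conversely, assume that the restricted supremum is at most some $\rho>0$ along a subsequence, on which we now work. We show that the test is not consistent, which proves both versions of the theorem. Take $\delta$ from Lemma A.2 with $x=\rho+2$, and put $C:=2/\delta$.

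*Step 1: choice of the truncation.* The symmetric kernels between $0$ and $K_n$ form a convex, weakly compact subset of $L^2(P_n\otimes P_n)$. The continuous concave functional $h\mapsto\frac n2\bar h-CN_n(h)$ therefore has a maximizer $h$ on this set. Write $N:=N_n(h)$, $\tau:=N/C$ and $\tilde h_1:=h_1-\bar h$. The derivative of the functional at $h$ in a symmetric direction $f$ is $\frac C{2N}\mathrm E[fD]$, where

$$D(x,y):=n\{\tau-\tilde h_1(x)-\tilde h_1(y)\}-h(x,y).$$

The kernel $h^*:=\min\{K_n,(h+D)_+\}$ is admissible and satisfies $(h^*-h)D\ge(h^*-h)^2$. Optimality gives $\mathrm E[(h^*-h)D]\le0$, so $h^*=h$ almost everywhere. That is,

$$h(x,y)=\min\big\{K_n(x,y),\ n(\tau-\tilde h_1(x)-\tilde h_1(y))_+\big\}.\tag{7}$$

In particular, $h$ belongs to the restricted class, so that

$$\mathrm E[Q_n(h)]\le\rho N,\qquad\bar h\le1+\frac{2\rho N}{n-1}.\tag{8}$$

Let $t:=\tau+2\bar h$. Since $\tilde h_1\ge-\bar h$, (7) gives $h\le nt$. It also gives $h_1\le t$, because $h_1(x)>t$ would force $h(x,\cdot)=0$.

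*Step 2: the lower tail of $Q_n(h)$.* We claim that there are $M\in\mathbb R$ and $\varepsilon>0$ such that, along a further subsequence,

$$\mathrm P[Q_n(h)\le M-N]\ge\varepsilon.\tag{9}$$

If $N$ is bounded along a subsequence, this follows from (8) and Chebyshev's inequality. Otherwise $N\to\infty$. Then $\bar h=o(N)$ by (8), so $s^2:=\mathrm{Var}[Q_n(h)]\sim N^2$ by (3). Hence $t=N/C+o(N)\le\delta s$ for large $n$. Since $\rho N-(\rho+2)s\le-N$ eventually, Lemma A.2 gives (9) with $M=0$.

*Step 3: the observations affected by truncation.* Define

$$H:=\{x:\tilde h_1(x)>\tau/4\},\qquad B:=\{(x,y):h(x,y)\ge n\tau/2\}.$$

By (7), $h=K_n$ at almost every $(x,y)\notin B$ with $x,y\notin H$. Markov's inequality gives

$$n\mathrm P[X_1\in H]\le16C^2,\qquad n^2\mathrm P[(X_1,X_2)\in B]\le8C^2,\qquad n\sup_x\mathrm P[(x,X_1)\in B]\le2t/\tau.$$

The ratio $t/\tau=1+2C\bar h/N$ is bounded, by (8) and $N\ge1$. Let $C_1\ge1$ be a constant bounding all three quantities.

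Let $I$ be the set of indices $i$ such that $X_i\in H$, or $(X_i,X_j)\in B$ for some $j\ne i$. Then $\mathrm E|I|\le2C_1$, so we can fix an integer $k\ge1$ with $\mathrm P[|I|>k]\le\varepsilon/4$.

For a deterministic set $J$ of indices, let $\mathcal B_J$ be the event that every $i\in J$ satisfies $X_i\in H$, or $(X_i,X_j)\in B$ for some $j\in J\setminus\{i\}$. This event depends only on $(X_i)_{i\in J}$, and it contains $\{I=J\}$.

On $\mathcal B_J$, there is a forest on $J$ whose edges correspond to pairs in $B$ and whose isolated vertices correspond to points in $H$. A given isolated vertex has probability at most $C_1/n$. By integrating out leaves, a given tree with $r\ge2$ vertices has probability at most $(C_1/n^2)(C_1/n)^{r-2}\le(C_1/n)^r$. There are at most $2^{|J|^2}$ forests on $J$. Hence

$$\sum_{|J|\le k}\mathrm P[\mathcal B_J]\le2^{k^2}\sum_{r\le k}\binom nr\Big(\frac{C_1}n\Big)^r\le2^{k^2}e^{C_1}.$$

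*Step 4: resampling these observations.* Let $X_1^*,\dots,X_n^*$ be an independent sample from $P_n$. Let $Q_n^J$ be the statistic (1) computed after replacing $X_i$ with $X_i^*$ for all $i\in J$. For deterministic $J$, it has the law of $Q_n$ and is independent of $\mathcal B_J$. Therefore, for every $M'$,

$$\mathrm P[Q_n^I\le M',\,|I|\le k]\le\sum_{|J|\le k}\mathrm P[\mathcal B_J]\,\mathrm P[Q_n^J\le M']\le2^{k^2}e^{C_1}\,\mathrm P[Q_n\le M'].\tag{10}$$

It remains to bound the left-hand side from below. Consider the event that $|I|\le k$ and that some new point lies in $H$, or forms a pair in $B$ with another point of the modified sample. By conditioning on the original sample, its probability is at most

$$k\big\{\mathrm P[X_1\in H]+2n\mathrm P[(X_1,X_2)\in B]\big\}=O(1/n).$$

If $|I|\le k$ and this event does not occur, then almost surely $h=K_n$ on all pairs of the modified sample. As $h\ge0$, we then have $Q_n^I\le Q_n(h)+W$, where $nW$ is the sum of $h$ over the pairs that contain a new point.

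The same conditioning gives $\mathrm E[W;|I|\le k]\le2k\bar h$. So the event that $|I|\le k$ and $W>8k\bar h/\varepsilon$ has probability at most $\varepsilon/4$. By (8), $8k\bar h/\varepsilon\le8k/\varepsilon+N$ for large $n$.

Take $M':=M+8k/\varepsilon$. By (9), the left-hand side of (10) is at least $\varepsilon/2-o(1)$. Thus $\mathrm P[Q_n\le M']$ stays bounded away from zero along a subsequence, and the test is not consistent. ∎

The remaining proofs use the notation of Section 3. Put $Y_i:=\sqrt{p/n}\,(X_iX_i'-\Sigma_n)$ and $y_{ik}:=\langle Y_i,M_{nk}\rangle$. The $Y_i$ are centred, have covariance operator $\Gamma_n/n$, and satisfy $\|Y_i\|^2\le2p/n$. From $K_n(X_i,X_j)=1+n\langle Y_i+\delta_n/n,Y_j+\delta_n/n\rangle$, we obtain

$$Q_n=\frac{n-1}n\Big\{\frac{\xi_n^2}2+\sum_i\langle\delta_n,Y_i\rangle\Big\}+\sum_{i<j}\langle Y_i,Y_j\rangle\tag{11}$$

and

$$m_n=\Big(1+\frac{\xi_n^2}n\Big)^2+\frac2n\langle\delta_n,\Gamma_n\delta_n\rangle+\mathrm{tr}[\Gamma_n^2].\tag{12}$$

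Since $(x'Mx)^2\le x'M^2x$ on the sphere, and $\mathrm{tr}[\Gamma_n]=p(1-\mathrm{tr}[\Sigma_n^2])$,

$$\lambda_{n1}\le p\,\lambda_{\max}(\Sigma_n)\le1+\xi_n\sqrt{p/n},\qquad\mathrm{tr}[\Gamma_n]=p-1-\xi_n^2/n.\tag{13}$$

Finally, the kernel $R_r(X_1,X_2):=\sum_{k>r}y_{1k}y_{2k}$ satisfies

$$|R_r|\le\frac{2p}n,\qquad n\|R_r\|_{\rm op}=\lambda_{n,r+1},\qquad n\mathrm E[R_r^2(x,X_1)]\le\frac{2p}n\lambda_{n,r+1}.\tag{14}$$

**Proof of Proposition 2.1.** The assumptions and (13) give $\lambda_{n1}=o(\sqrt{m_n})$. Hence $\langle\delta_n,\Gamma_n\delta_n\rangle\le\lambda_{n1}\xi_n^2=o(m_n)$. The linear term in (11) is therefore $o_{\rm P}(\sqrt{m_n})$, and (12) gives $\mathrm{tr}[\Gamma_n^2]\sim m_n$. By (14), Lemma A.1 applies with $\ell=0$, $R=R_0/\sqrt{m_n/2}$ and $v=1$. ∎

**Proof of Theorem 2.2.** (i) By (12), $m_n\ge1$ and $\lambda_{n1}\le\sqrt{m_n}$. So (11) gives $\mathrm{Var}[Q_n]\le\sqrt{m_n}\,\xi_n^2+m_n/2$, and sufficiency follows from Chebyshev's inequality.

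Now let $p=O(n)$, and let $\xi_n^2/\sqrt{m_n}$ be bounded along a subsequence. Along a further subsequence, either $m_n$ is bounded, so that $Q_n$ is tight, or $m_n\to\infty$, so that Proposition 2.1 applies. In neither case is the test consistent.

(ii) Since $K_n\le p$, we have $m_n\le p(1+\xi_n^2/n)$. The first claim follows from (i).

For the second claim, it suffices to construct $P_n$ along a subsequence, using point masses for the other indices. Suppose first that $p/n^2$ is bounded away from zero along a subsequence, so that $\xi_n^*=O(\sqrt{p/n})$. Mix the uniform law with a point mass of weight $a/n$. Then $\xi_n=a\sqrt{(p-1)/n}\ge c\,\xi_n^*$ for a large fixed $a$. With probability tending to $e^{-a}$, the whole sample comes from the uniform component, so the test is not consistent.

Otherwise $p=o(n^2)$, and eventually $\xi_n^*=p^{1/4}$. Let $\eta:=2cp^{1/4}/\sqrt n$, which tends to zero. Give mass $(1+\eta)/p$ to $\lfloor p/2\rfloor$ coordinate vectors, mass $(1-\eta)/p$ to as many others, and mass $1/p$ to the remaining one if $p$ is odd. Then $\xi_n\sim2cp^{1/4}$ and $m_n\sim p$, and Proposition 2.1 rules out consistency. ∎

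# Appendix B: Proofs for Section 3

The first lemma rests on the tangent-normal decomposition, which is also the starting point of [2]. Here it is used to extract a null statistic from $Q_n$.

**Lemma B.1.** *Let $1\le r\le p/2$ and $q:=p-r$. Assume that $X_i=(U_i',v_iS_i')'$, where $U_i\in\mathbb R^r$, $v_i=(1-\|U_i\|^2)^{1/2}$, and $S_i$ is uniform on $\mathcal S^{q-1}$ and independent of $U_i$. Put $W_i:=U_iU_i'-I_r/p$, and let $Q_n^\circ$ be the statistic (1) computed from $S_1,\dots,S_n$ in dimension $q$. Then*

$$Q_n=\frac pqQ_n^\circ+\frac pn\sum_{i<j}\Big\{\mathrm{tr}[W_iW_j]+\frac{\mathrm{tr}[W_i]\,\mathrm{tr}[W_j]}q\Big\}+\Delta_n,$$

*where*

$$\mathrm E[\Delta_n^2\mid U_1,\dots,U_n]\le\frac{8p}{n^2}\sum_{i<j}(U_i'U_j)^2+\frac8n\sum_i\|U_i\|^2.$$

**Proof of Lemma B.1.** Since $v_i^2=q/p-\mathrm{tr}[W_i]$, the expression in braces equals $(U_i'U_j)^2+v_i^2v_j^2/q-1/p$. Expanding $(X_i'X_j)^2$ then gives the identity, with

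$$\Delta_n=\frac pn\sum_{i<j}\Big\{2v_iv_j(U_i'U_j)(S_i'S_j)-(1-v_i^2v_j^2)\Big((S_i'S_j)^2-\frac1q\Big)\Big\}.$$

The variables $S_i'S_j$ are pairwise independent and symmetric. They have variance $1/q$, and their squares have variance at most $2/q^2$. All terms of $\Delta_n$ are therefore conditionally centred and uncorrelated. The bound follows from $p/q\le2$ and $(1-v_i^2v_j^2)^2\le\|U_i\|^2+\|U_j\|^2$. ∎

**Proof of Theorem 3.1.** By (12), $\mathrm{tr}[\Gamma_n^2]\to m-1$. By (13), $\lambda_k\le1$. Fatou's lemma gives $\sum_k\lambda_k^2<\infty$ and $\mu\ge0$. Choose $r_n\to\infty$ so slowly that $r_n=o(p)$ and $\sum_{k\le r_n}|\lambda_{nk}^2-\lambda_k^2|\to0$. Then $\lambda_{n,r_n+1}\to0$. As $\Gamma_n$ has fewer than $p(p+1)/2$ eigenvalues, the Cauchy–Schwarz inequality and (13) give

$$2\sigma^2=\lim_n\sum_{k>r_n}\lambda_{nk}^2\ge\lim_n\frac{(\mathrm{tr}[\Gamma_n]-r_n\lambda_{n1})^2}{p(p+1)/2}=2.$$

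This proves (6).

Let $D_n:=\sum_{i<j}R_{r_n}(X_i,X_j)$ and $G_{nk}:=\sum_iy_{ik}$. By (14), Lemma A.1 applies to every linear combination of $D_n,G_{n1},\dots,G_{nr}$ with $r$ fixed. Hence

$$(D_n,G_{n1},\dots,G_{nr})\xrightarrow{\mathcal D}(\sigma Z_0,\sqrt{\lambda_1}Z_1,\dots,\sqrt{\lambda_r}Z_r).$$

Moreover, $\sum_iy_{ik}^2$ has mean $\lambda_{nk}$ and variance at most $2p\lambda_{nk}/n$, so it tends to $\lambda_k$ in probability. Therefore

$$Q_{nr}:=\frac{\xi^2}2+D_n+\sum_{k\le r}\Big\{b_kG_{nk}+\sum_{i<j}y_{ik}y_{jk}\Big\}\xrightarrow{\mathcal D}\frac{\xi^2}2+\sigma Z_0+\sum_{k\le r}\Big\{b_k\sqrt{\lambda_k}Z_k+\frac{\lambda_k}2(Z_k^2-1)\Big\}.$$

By (11),

$$\limsup_n\mathrm E[(Q_n-Q_{nr})^2]\le\lambda_{r+1}\xi^2+\frac12\sum_{k>r}\lambda_k^2.$$

Letting $r\to\infty$ yields (5).

If $Q_n$ converges weakly, Proposition 2.1 and Theorem 2.2(i) force $\xi_n$ and $m_n$ to be bounded. The assumptions of the first part then hold along a subsequence, so the limit has the form (5)–(6).

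It remains to show that all these laws occur. By a diagonal argument, the attainable laws form a weakly closed set. A term with $b_k^2=2\mu$ and $\lambda_k\to0$ approximates the constant $\mu$. As $r\to\infty$, $r$ terms with $b_k=0$ and $\lambda_k=\sqrt{2(\sigma^2-1)/r}$ approximate $\mathcal N(0,\sigma^2-1)$. So it suffices to treat $\mu=0$, $\sigma=1$ and finitely many terms, with $\lambda_1,\dots,\lambda_r\in(0,1]$.

In Lemma B.1, let $U_1$ be $\sqrt{\lambda_k}$ times the $k$th coordinate vector with probability $(1/p+b_k/\sqrt{np})/\lambda_k$, for $k\le r$, and let $U_1=0$ otherwise. These are valid probabilities for large $n$, because $p=o(n)$. We get $\mathrm E[\Delta_n^2]=O(1/p)$.

The matrices $\sqrt{p/n}\,W_i$ are diagonal and uniformly small. The diagonal of their sum has mean $(b_1,\dots,b_r)$ and covariance matrix tending to $\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, so it is asymptotically normal. The sum of the squares of their $k$th diagonal entries tends to $\lambda_k$ in probability. In Lemma B.1, the sum involving $\mathrm{tr}[W_i]\,\mathrm{tr}[W_j]/q$ is thus $O_{\rm P}(1/p)$. Since $Q_n^\circ$ is independent of the $W_i$ and asymptotically standard normal, (5) follows. ∎

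The next lemma differentiates a tail probability with respect to chi-square weights and then locates a mode. This device is borrowed from Székely and Bakirov [16]. We also use Yamazato's theorem [18] that every self-decomposable law is unimodal. The self-decomposable laws include the normal and gamma laws, and they are closed under affine maps, convolutions and weak limits [13].

**Lemma B.2.** *Let $\sigma\ge1$ and $\lambda_k\in[0,1]$, with $0<\sigma^2-1+\sum_k\lambda_k^2<\infty$. Then, for every $z\ge1$,*

$$\mathrm P\Big[\sigma Z_0+\frac12\sum_k\lambda_k(Z_k^2-1)>z\Big]>1-\Phi(z).$$

**Proof of Lemma B.2.** For $t\in[0,1]$, put $v_t:=1+t^2(\sigma^2-1)$ and

$$V_t:=\sqrt{v_t}\,Z_0+\frac t2\sum_k\lambda_k(Z_k^2-1).$$

Let $\mathcal E$ be an independent standard exponential variable, and let $f_{t,a}$ be the density of $V_t+a\mathcal E$. The characteristic function $\phi_t$ of $V_t$ satisfies $|\phi_t(u)|\le e^{-u^2/2}$, which justifies the Fourier inversions below. Direct differentiation gives

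$$\partial_t\phi_t(u)=-tu^2\Big\{\sigma^2-1+\frac12\sum_k\frac{\lambda_k^2}{1-\mathrm iut\lambda_k}\Big\}\phi_t(u),$$

and hence

$$\partial_t\mathrm P[V_t>z]=-t\Big\{(\sigma^2-1)f_{t,0}'(z)+\frac12\sum_k\lambda_k^2f'_{t,t\lambda_k}(z)\Big\}.\tag{15}$$

Fix $a\in[0,1]$ and write $f=f_{t,a}$. Differentiating its characteristic function $\phi_t(u)/(1-\mathrm iua)$ in $u$ and inverting, we get

$$(x-a)f(x)=-v_tf'(x)+a\{\mathrm Ef(x-a\mathcal E)-f(x)\}+\frac t2\sum_k\lambda_k\{\mathrm Ef(x-t\lambda_k\mathcal E)-f(x)\}.$$

At a global maximizer $x_0$ of $f$, the right-hand side is nonpositive. Thus $x_0\le a\le z$. By Yamazato's theorem $f$ is unimodal, so $f'(z)\le0$.

Every term in (15) therefore contributes nonnegatively. At least one weight is positive, and the corresponding derivative tends to $\varphi'(z)<0$ as $t\to0$. So (15) is positive for small $t>0$. Integrating over $[0,1]$ completes the proof. ∎

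**Proof of Theorem 3.2.** Every subsequence has a further subsequence along which one of three cases holds.

1. We have $\xi_n^2/\sqrt{m_n}\to\infty$. Then $\beta_n\to1$ by Theorem 2.2.
2. The ratio $\xi_n^2/\sqrt{m_n}$ has a finite limit and $m_n\to\infty$. Then $\lim\beta_n\in[\frac12,1)$ by Proposition 2.1.
3. The assumptions of Theorem 3.1 hold.

In the third case, $\lim\beta_n$ is the probability that the variable in (5) exceeds $z_\alpha$. It is less than one because of the normal component. By (6), $m=1+2\sigma^2+\sum_k\lambda_k^2\ge3$.

If $m=3$, the limit law is $\mathcal N(\xi^2/2,1)$. Then $\lim\beta_n\ge\alpha$, with equality exactly when $\xi=0$. If $m>3$, recall that $\mu\ge0$ and that $(b_k+\sqrt{\lambda_k}Z_k)^2$ is stochastically at least $\lambda_kZ_k^2$. Since $z_\alpha\ge1$, Lemma B.2 gives $\lim\beta_n>\alpha$. The three claims follow. ∎

# Appendix C: Proofs for Section 4

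Put $x_i:=\sqrt{p/n}\,u_i^2$, $s_n:=\sum_ix_i$ and $V_n:=\sum_i(x_i-1/\sqrt{np})^2$. Then $T_n=s_n-\sqrt{n/p}$ and

$$A_n=\frac12(T_n^2-V_n)=\sum_{i<j}x_ix_j-\frac{n-1}{\sqrt{np}}\,s_n+\frac{n-1}{2p}.\tag{16}$$

With $\zeta_n:=\mathrm E[T_n]=\sqrt{np}\,g_{n2}$, we also have

$$\mathrm{Var}[T_n]\le pe_{n2}=1+\zeta_n\sqrt{p/n},\qquad\mathrm E[V_n]=\mathrm{Var}[T_n]+\zeta_n^2/n.\tag{17}$$

**Proof of Proposition 4.1.** After a rotation, Lemma B.1 applies with $r=1$. It gives the decomposition, with $\mathrm E[\Delta_n^2\mid u_1,\dots,u_n]\le4pe+8a$, where

$$a:=\frac1n\sum_iu_i^2,\qquad e:=\frac2{n^2}\sum_{i<j}u_i^2u_j^2.$$

By (16), $pe\le2A_n/n+2a$. Since $a^2\le e+a/n$, we also have

$$a\le\sqrt e+\frac1n\le\frac{pe}4+\frac1p+\frac1n.$$

Combining these inequalities gives $pe\le4(A_n+1)/n+4/p$ and $a\le(A_n+2)/n+2/p$. The stated bound follows.

In particular, $Q_n=Q_n^\circ+A_n+o_{\rm P}(1)(1+|A_n|)$. Along any subsequence on which $A_n\xrightarrow{\mathcal D}A$ in the compact space $[-\infty,\infty]$, we thus have

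$$Q_n\xrightarrow{\mathcal D}Z_0+A,\tag{18}$$

with $Z_0$ independent of $A$. Both $\beta_n$ and $\mathrm E[\Phi(A_n-z_\alpha)]$ then tend to $\mathrm E[\Phi(A-z_\alpha)]$. As $(P_n)$ is arbitrary, the approximation is uniform. ∎

**Proof of Theorem 4.1.** By (18), $Q_n$ is tight if and only if $A_n$ is, and the same holds for divergence to $+\infty$. We may treat the indices with $p\le n$ and those with $p>n$ separately.

Let $p\le n$, so that $\sqrt{np}\,\tilde g_n=\zeta_n$. If $|\zeta_n|\to\infty$, then (17) gives $T_n/\zeta_n\to1$ and $A_n/\zeta_n^2\to\frac12$ in probability. If $\zeta_n$ is bounded, then $T_n$ and $A_n$ are tight, and Proposition 4.1 gives $\limsup\beta_n<1$. Applying this along subsequences proves both claims.

Now let $p>n$. Put $s_n^\circ:=s_n-\max_ix_i$ and

$$a_n:=n\mathrm E[\min(x_1,1)]=\sqrt{np}\,\tilde g_n+\sqrt{n/p}.$$

The condition in (i) is equivalent to $a_n\to\infty$. By (16),

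$$A_n\ge s_n(s_n^\circ/2-1).\tag{19}$$

The sum $\sum_i\min(x_i,1)$ has mean $a_n$ and variance at most $a_n$, and it is at most $s_n^\circ+1$. If $a_n\to\infty$, then $s_n^\circ\to\infty$ in probability, and (19) gives consistency.

If $a_n\le a$ along a subsequence, then $\mathrm E[e^{-s_n}]\ge(1-a/n)^n$ for large $n$. Hence

$$\mathrm P[s_n\le a+1]\ge e^{-a}-e^{-a-1}+o(1).$$

On this event, $A_n\le T_n^2/2\le(a+1)^2/2$. By Proposition 4.1, $\beta_n$ stays away from one along the subsequence. This proves (i).

If $T_n$ is tight, so is $s_n$, and so is $A_n$ by (16). Conversely, if $A_n$ is tight, then $s_n^\circ$ is tight by (19). Suppose that $\max_ix_i$ were not tight. Along a subsequence, there would be $t_n\to\infty$ with $n\mathrm P[x_1>t_n]$ bounded away from zero. Two of the $x_i$ would then exceed $t_n$ with probability bounded away from zero, which contradicts the tightness of $s_n^\circ$. So $s_n$ and $T_n$ are tight. ∎

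**Proof of Theorem 4.2.** (i) The tightness of $T_n$ and (17) imply that $\zeta_n$ is bounded and that $\limsup\mathrm{Var}[T_n]\le1$. The summands of $T_n$ are bounded by $\sqrt{p/n}\to0$. Lindeberg's theorem, applied along subsequences, shows that $\zeta_n\to b$, $\mathrm{Var}[T_n]\to\lambda\le1$ and $L\sim\mathcal N(b,\lambda)$. Also $\mathrm E[V_n]\to\lambda$ and $\mathrm{Var}[V_n]\le(p/n)\mathrm E[V_n]\to0$. The limit of $Q_n$ follows from (16) and (18).

These laws are attained by the construction in the proof of Theorem 3.1 with $r=1$ when $\lambda>0$. When $\lambda=0$, take $u_1^2\equiv1/p+b/\sqrt{np}$.

(ii) Here $s_n\xrightarrow{\mathcal D}L+1/\sqrt c\ge0$. Write $e^{-\Psi}$ for the Laplace transform of this limit. Then $n\mathrm E[1-e^{-sx_1}]\to\Psi(s)$ for all $s\ge0$.

The finite measures $n(1-e^{-x})\mathrm P[x_1\in dx]$ thus have Laplace transforms converging to $\Psi(s+1)-\Psi(s)$, which is continuous at zero. They therefore converge weakly on $[0,\infty)$. Write the limit as a mass $d\ge0$ at zero plus $(1-e^{-x})\nu(dx)$ on $(0,\infty)$. Since $x_1\le\sqrt{p/n}$, the measure $\nu$ vanishes above $\sqrt c$.

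For $s,t\ge0$, integrate the bounded continuous function $(1-e^{-sx-tx^2})/(1-e^{-x})$, extended by the value $s$ at zero. This gives

$$n\mathrm E[1-e^{-sx_1-tx_1^2}]\to sd+\int(1-e^{-sx-tx^2})\,\nu(dx).$$

By the Laplace functional of a Poisson process,

$$\Big(s_n,\sum_ix_i^2\Big)\xrightarrow{\mathcal D}\Big(d+\sum_j\omega_j,\sum_j\omega_j^2\Big).$$

Since $V_n=\sum_ix_i^2+o_{\rm P}(1)$, the claim follows from (16) and (18), with $b=d-1/\sqrt c$.

Conversely, given $b$ and $\nu$, let $\Lambda$ be a subordinator with drift $b+1/\sqrt c$ and Lévy measure $\nu$. Take

$$x_i=\min\big\{\Lambda(i/n)-\Lambda((i-1)/n),\ \sqrt{p/n}\big\},$$

which defines an admissible law for $u_i^2$. Almost surely, a bounded number of increments are truncated. Each loses $o(1)$, because $\Lambda$ has no jump above $\sqrt c$. Hence $s_n\to\Lambda(1)$, as required. ∎

**Proof of Corollary 4.1.** Either condition makes $T_n$ tight, by Theorem 4.1(ii). Passing to subsequences, we may assume that Theorem 4.2 applies, with limit $Z_0+A$. By characteristic functions, $Z_0+A\sim\mathcal N(\mu,1)$ if and only if $A=\mu$ almost surely.

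If $\lambda>0$, both $L$ and $A$ are unbounded. The same is true if $\nu\ne0$, since arbitrarily many $\omega_j$ may then exceed a fixed positive number. In the remaining cases, $L$ is constant and $A=L^2/2$. Thus $A=\mu$ almost surely if and only if $L^2=2\mu$ almost surely. ∎

**Proof of Corollary 4.2.** Let $N$ be a Poisson variable with a small mean $\eta>0$.

If $c<\infty$, apply Theorem 4.2(ii) with $b=-\eta\sqrt c$ and with $\nu$ a mass $\eta$ at $\sqrt c$. The limit of $Q_n$ is $Z_0+\frac c2\{(N-\eta)^2-N\}$. Expanding the contributions of $N=0,1,2$ gives

$$\lim_n\beta_n=\alpha+\frac{\eta^2}2\big\{\Phi(c-z_\alpha)-\alpha-c\varphi(z_\alpha)\big\}+O(\eta^3).$$

The term in braces is negative, since $c\varphi(z_\alpha)\ge1-\alpha$.

If $c=\infty$, let $u_1^2=1$ with probability $\eta/n$, and $u_1=0$ otherwise. By (16), $A_n$ converges in law to a variable equal to $0$, $-1$ or $+\infty$ according to whether $N=0$, $N=1$ or $N\ge2$. Proposition 4.1 then gives

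$$\lim_n\beta_n=\alpha-\eta\{\alpha-\Phi(-1-z_\alpha)\}+O(\eta^2).$$

In both cases, the limit is below $\alpha$ for small $\eta$. ∎
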